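# THE MEDIAN AS ITS OWN EXPLORATION BONUS UNDER HEAVY-TAILED DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under heavy-tailed dynamics, Bellman targets can be estimated by the median-of-means (MoM), with a bonus subtracted to force exploration. We ask when the bonus can simply be deleted. With infinite variance, the bias of the median is of the same order as the bonus, so the answer depends on its sign. For Pareto-type tails of index $\alpha\in(1,2)$ and $\lambda\log T$ equal blocks, we show that greedy MoM learning has worst-case regret $T^{\max\{1/\alpha,\,1-\lambda I\}+o(1)}$. Here $I$ is explicit, and it is positive exactly when upward cost jumps outweigh downward ones. If the tails are only sandwiched between two multiples of a power law, equal blocks can give nearly linear regret, even when every large jump is upward. Block sizes proportional to $1,2,\dots,m$ remove this failure. The resulting algorithm has no bonus, knows no tail parameter, and attains regret $\widetilde O(T^{1/\alpha})$ on an unbounded state space, which is optimal up to logarithms.

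## 1 INTRODUCTION

In queues with bursty arrivals, one transition can move the state very far, and Bellman targets can have infinite variance. Anonymous (2027) studies episodic reinforcement learning (RL) in this setting. That algorithm deals the targets into equal blocks, takes the median of the block means, and subtracts a bonus computed from a known moment order and moment bound.

Its analysis treats the error of the median as noise of unknown sign. However, the typical block contains no very large burst, so its mean tends to understate the cost. Understating costs is also the purpose of the bonus. This suggests a question: *does the median explore by itself?*

We answer this question in three parts. Write $T$ for the number of steps and $\theta=1-1/\alpha$.

- For Pareto-type tails and equal blocks, we find the exact regret exponent without a bonus. It has a transition at zero skewness and a second one at an explicit number of blocks (Theorem 1).
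- Under the two-sided power bounds assumed by Anonymous (2027), equal blocks can fail for every number of blocks, even in a queue (Theorem 2a).
- With linearly increasing block sizes, the median is optimistic whenever the upward tail exceeds the downward tail by a fixed fraction. This gives optimal regret $\widetilde O(T^{1-\theta})$ with no bonus and no tail parameters (Theorem 2b). The exponent proved by Anonymous (2027), with a tuned bonus, exceeds $1-\theta^2$ on these instances.

The last result rests on an inequality for centred Lévy processes. If upward jumps dominate, the process spends more than half of its time below zero on average, although it need not be more likely to be negative at a given time.

## 2 RELATED WORK

MoM with an explicit bonus was used for heavy-tailed bandits by Bubeck et al. (2013). Regret bounds for finite heavy-tailed MDPs use known moment parameters (Zhuang & Sui, 2021; Chen et al., 2026; Zhao et al., 2026). In bandits, these parameters cannot in general be adapted to for free (Genalti et al., 2024); see also Genalti & Metelli (2026) and Do & Nguyen (2026). Adaptation is possible under a sign condition that makes truncation bias favourable (Huang et al., 2022; Genalti et al., 2024). That idea is a precursor of ours, but those algorithms still explore through a regularizer or a bonus.

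The closest bonus-free methods take the minimum (Cassel et al., 2025) or the $1/65$ quantile (Cassel & Rosenberg, 2026) of block means shrunk towards zero. The latter covers finite MDPs with nonnegative losses of finite variance. These estimators are built to err downward. The median is symmetric under a change of sign, so any optimism must come from the environment.

The role of asymmetric block means in the bias of MoM is known (Minsker, 2019). Time averages of sign probabilities go back to Spitzer (1956), and we use the inversion method of Gil-Pelaez (1951). From Anonymous (2027) we take the model, the value bounds, and the comparison of adaptive targets with fixed reference targets, including the recursion over steps.

## 3 PROBLEM FORMULATION

There are $K$ episodes of fixed length $H\ge2$. Put $T=KH$ and $L=\log T$. The state space $\mathcal X\subset\mathbb R$ is countable, the action set $\mathcal A$ is finite, and $x_1^{k+1}=x_{H+1}^k$. The kernel $P$ is unknown. The cost $c(x,a)=g(x)+f(a)$ is known, with $g$ being 1-Lipschitz and $0\le f\le f_{\max}$. With the gap $A_h^\star=Q_h^\star-V_h^\star$, the Bellman equations give

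$$\mathrm{Regret}(K):=\mathbb E\sum_k\big(V_1^{\pi^k}-V_1^\star\big)(x_1^k)=\mathbb E\sum_{k,h}A_h^\star(x_h^k,a_h^k).\tag{1}$$

Fix $\alpha\in(1,2)$. We assume $\mathbb E|x_1^1|\le x_0$ for some $x_0\geq1$ and, for every $(x,a)$ and $X'\sim P(\cdot\mid x,a)$,

$$\mathbb P(|X'-x|>u)\le c_2u^{-\alpha}\qquad(u\ge u_0),\tag{2}$$

$$|\mathcal X\cap[-u,u]|\le C_{\mathcal X}(1+u)\qquad(u>0),\tag{3}$$

$$\mathbb E|X'|\le|x|-\kappa\qquad(|x|\ge x_0),\tag{4}$$

where $\kappa>0$. By convexity, (4) follows from the drift inequality for $|x|^r$ used by Anonymous (2027).

We consider two conditions on the cost increment $\zeta=g(X')-g(x)$. Each is required for all $(x,a)$ and $u\ge u_0$.

**(P) Pareto-type tails.** $|u^\alpha\,\mathbb P(\pm\zeta>u)-c_\pm|\le\omega(u)$, where $\omega(u)\to0$ and $c_++c_->0$. The skewness is $\rho=(c_+-c_-)/(c_++c_-)$.

**(S) Upward skew.** $\mathbb P(\zeta>u)-\mathbb P(\zeta<-u)\ge c_1u^{-\alpha}$, where $c_1>0$.

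A *class* consists of all MDPs satisfying (2)–(4) and one of these conditions, with the constants and $\omega$ fixed. Upper bounds hold uniformly over every class, and $C$ denotes constants that may depend on it. Lower bounds hold for a suitable class, chosen from $\alpha$ and $\rho$ alone.

**Relevant examples.** Consider a queue with $g(x)=x$ and bounded service. Then (2) and (S) together are the two-sided tail assumption of Anonymous (2027), with a common threshold $u_0$. Arrivals with a fixed Pareto law give (P) with $\rho=1$.

## 4 CHALLENGES IN EXPLORING WITHOUT A BONUS

A greedy learner may abandon forever an action whose cost it has overestimated. We therefore need the sign of the error at every sample size, which a concentration bound does not provide.

Upward jumps alone do not fix this sign. Suppose a block contains a Poisson number of identical bursts, with mean $0.8$. Its mean is too high whenever it contains a burst, which has probability $1-e^{-0.8}>1/2$. Taking the median of many such blocks makes the overestimate almost certain. Condition (S) allows this behaviour at arbitrarily large block sizes. We show that it cannot prevail on average over block sizes.

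## 5 THE SIGN OF THE MOM BIAS

### 5.1 Equal and staircase blocks

Let $m$ be odd. Samples are dealt in rounds, and block $j$ receives $w_j$ samples per round. *Equal blocks* have $w_j=1$ and *staircase blocks* have $w_j=j$. Put $W=\sum_jw_j$. The estimate after $b$ rounds is the ordinary, unweighted median of the $m$ block means.

Give each tuple $(h,x,a)$ an independent i.i.d. sequence $X_1',X_2',\dots$ of next states, revealed at successive visits. For $h<H$, its *reference targets* are $Y_i^\star=c(x,a)+V_{h+1}^\star(X_i')$. Write $\hat\mu_b^\star$ for their MoM after $b$ rounds, and let

$$S_n=\sum_{i\le n}\big(Y_i^\star-Q_h^\star(x,a)\big).$$

### 5.2 Optimism under heavy-tailed dynamics

Define

$$p_{\rm P}=\frac12+\frac{\arctan\big(\rho\,|\tan(\pi\alpha/2)|\big)}{\pi\alpha},\qquad p_{\rm S}=\frac12+\frac{(2-\alpha)c_1}{40\,c_2}.\tag{5}$$

Let $I(p)=-\frac12\log(4p(1-p))$ for $p>1/2$, and $I(p)=0$ otherwise.

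**Lemma 1 (Time Below Zero).** *Let $\Lambda$ be a centred Lévy process with no Gaussian part. Suppose that its Lévy measure satisfies, for almost every $u>0$,*

$$\nu(|z|>u)\le c_2u^{-\alpha},\qquad \nu(z>u)-\nu(z<-u)\ge c_1u^{-\alpha}.$$

*Then $\int_0^1\mathbb P(\Lambda_t<0)\,dt\ge p_{\rm S}$.*

*Proof sketch.* Since $z-\sin z$ is increasing, tail dominance makes the imaginary part of the characteristic exponent positive. The inversion integrand oscillates for a fixed $t$, but its integral over $t$ is nonnegative. See Appendix B.

**Lemma 2 (MoM Optimism).** *Use either equal blocks under (P), with $p=p_{\rm P}$, or staircase blocks under (S), with $p=p_{\rm S}$. The following hold uniformly over the class and over tuples with $h<H$.*

*(i) For each $\varepsilon>0$ there is $\eta>0$ such that, for all $m,b\ge1/\eta$,*

$$\frac1m\sum_{j=1}^m\mathbb P\big(S_{w_jb}\le-\eta\,(w_mb)^{1/\alpha}\big)\ge p-\varepsilon.$$

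*(ii) If $1/2<p'<p$, then for all sufficiently large $m$ and $b_0$,*

$$\mathbb P\big(\hat\mu_b^\star>Q_h^\star(x,a)\text{ for some }b_0\le b\le T\big)\le C_{p'}\,L\,e^{-mI(p')}.$$

*Proof sketch.* Along subsequences, the rescaled sums converge to Lévy processes. Equal blocks all observe the limit at time 1, while staircase blocks observe it at evenly spaced times. See Appendix C.

For equal blocks, $n=mb$ samples and $p>1/2$, part (i) places the median below the mean by order $(m/n)^\theta$. This is the order of the bonus in Anonymous (2027) as the moment order approaches $\alpha$.

## 6 GREEDY MOM REINFORCEMENT LEARNING ALGORITHM

The inputs are the block sizes and a warm-up length $b_0\ge1$. Set $Q_H=c$. For $h<H$, initialize

$$Q_h(x,a)=(H-h+1)g(x)-L.$$

At step $(k,h)$:

1. Play $a_h^k\in\arg\min_aQ_h(x_h^k,a)$, breaking ties arbitrarily.
2. If $h<H$, deal the target $c(x_h^k,a_h^k)+\min_aQ_{h+1}(x_{h+1}^k,a)$ to the blocks of $(h,x_h^k,a_h^k)$.
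3. If this completes round $b\ge b_0$ for that tuple, replace its $Q$-value by the median of its block means.

We call this algorithm *Greedy-MoM*. It is the update of Anonymous (2027) with zero bonus and unit learning rate, applied at the ends of rounds. The warm-up is longer, and the initial values use the known cost.

## 7 REGRET ANALYSIS WITHOUT A BONUS

### 7.1 Final regret bounds

**Theorem 1 (Exact Exponent for Equal Blocks).** *Use equal blocks with $b_0=\lceil L\rceil$ and $m/L\to\lambda\in(0,\infty)$. Under (P), the worst-case regret of Greedy-MoM is*

$$T^{\max\{1/\alpha,\ 1-\lambda I(p_{\rm P})\}+o(1)}.$$

For $\rho\le0$ the exponent is 1 for every $\lambda$. For $\rho>0$ it equals $1/\alpha$ exactly when $\lambda\ge\lambda^\star:=\theta/I(p_{\rm P})$.

**Theorem 2 (Block Sizes Decide).** *Assume (S).*

*(a) For equal blocks, any odd $m$ and any $b_0$ with $mb_0\le K/64$, some instance has*

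$$\mathrm{Regret}(K)\ge Kb_0^{-\theta}/100.$$

*This instance has $\mathcal X=\{0,1,\dots\}$, $g(x)=x$ and increments at least $-1$.*

*(b) For staircase blocks, with $b_0=\lceil L\rceil$ and $m$ the least odd integer above $L^2$,*

$$\mathrm{Regret}(K)\le\widetilde O(T^{1/\alpha}).$$

As in Anonymous (2027), $\widetilde O$ hides a power of $\log T$ that depends on $H$. The algorithm in (b) uses none of $\alpha,c_1,c_2,u_0,\kappa$. With the same $m$ and $b_0$, equal blocks have worst-case regret $\Omega(T/\log^\theta T)$ by (a).

### 7.2 Visits to the unbounded state space

Let $U=T^{1/\alpha}$, and let $N(x)$ count the steps spent at $x$.

**Lemma 3 (Visit Counts).** *For any learner and large $T$, the expected number of steps with $|x|>U$ is at most $CU$. For $|x|\le U$ there are deterministic integers $n_x\le CT(1+|x|)^{-\alpha}$ with*

$$\mathbb EN(x)\le n_x,\qquad\mathbb P\big(N(x)>12Ln_x\big)\le T^{-3}.$$

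*Proof sketch.* A bounded Lyapunov function that flattens at level $|x|$ counts the visits to that level. See Appendix D.

### 7.3 From optimism to regret

**Lemma 4 (Regret from Overestimation).** *Let $m\ge\lambda_0L$ for a fixed $\lambda_0>0$. Suppose that, for each tuple with $h<H$, the probability that $\hat\mu_b^\star>Q_h^\star(x,a)$ for some $b\in[b_0,T]$ is at most $\delta$. Then, for large $T$,*

$$\mathrm{Regret}(K)\le C\,b_0(WL)^H\big(T^{1/\alpha}+T\delta\big).$$

*Proof sketch.* Underestimates are summed along the trajectory. Overestimates are weighted by the deterministic counts $n_x$. This avoids a union bound over tuples, which would lose the sharp exponent. See Appendix E.

### 7.4 Lower bounds

**Lemma 5 (Lower Bounds).** *(i) Every algorithm has worst-case regret $\Omega(T^{1/\alpha})$ under (S), and under (P) for each $\rho\in[-1,1]$. (ii) In the setting of Theorem 1, Greedy-MoM has worst-case regret at least $T^{1-\lambda I(p_{\rm P})-o(1)}$.*

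*Proof sketch.* For (i), one large jump forces visits to order $T^{1/\alpha}$ distinct states. For (ii), the optimal action is overestimated when its warm-up ends and is never played again. See Appendix F, which also proves Theorem 2(a).

### 7.5 Combining the bounds

Lemma 5 gives the lower bound in Theorem 1. If $\rho\le0$, the upper bound holds because the gaps are bounded. If $\rho>0$, insert Lemma 2(ii) into Lemma 4. Then $b_0(WL)^H=T^{o(1)}$ and $\delta=T^{-\lambda I(p')+o(1)}$, and we let $p'\uparrow p_{\rm P}$.

For Theorem 2(b), fix $p'\in(1/2,p_{\rm S})$. Since $m\ge L^2$, Lemma 2(ii) gives $T\delta\to0$, and Lemma 4 gives the result. ∎

## 8 NUMERICAL ILLUSTRATION

The values below come from the formulas; no simulations were run. For $\rho=1$, (5) gives $p_{\rm P}=1/\alpha$ and $I(p_{\rm P})=\log\frac{\alpha}{2\sqrt{\alpha-1}}$.

| $\alpha$ | Critical $\lambda^\star$ | Exponent $1/\alpha$ | Limiting exponent $1-\theta^2$ of Anonymous (2027) |
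|---|---|---|---|
| 1.2 | 0.57 | 0.833 | 0.972 |
| 1.5 | 5.66 | 0.667 | 0.889 |
| 1.8 | 71.6 | 0.556 | 0.802 |

The smaller exponent comes from Lemma 3 and the initialization. Lemma 2 shows that no bonus is needed to reach it.

The bias is also present in the experiment of Anonymous (2027). At the reference state, the optimal action has the largest burst probability, $10^{-4}$. Each of its five blocks holds at most 2000 samples. With probability above $0.94$, at least three blocks therefore never contain a burst. The median then misses an expected cost of about $0.95$, against an action gap of $0.3$, and this error favours the optimal action.

## 9 CONCLUSION

When the variance is infinite and large jumps mostly raise the cost, the median can supply all the optimism that learning needs. Equal blocks do so for Pareto-type tails, and staircase blocks do so under tail dominance alone. Our results assume known costs, a fixed horizon and $\alpha<2$. The upper bounds use a compactness argument, so their constants are not explicit.

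## A PRELIMINARY BOUNDS

By (2), mean absolute increments are uniformly bounded. Since $g$ is Lipschitz and $f$ is bounded, summing over an episode gives a constant $G$ with

$$|Q_h^\star(x,a)-(H-h+1)g(x)|\le G.\tag{6}$$

Thus all gaps are at most $2G$, and

$$Y^\star-Q_h^\star(x,a)=(H-h)\zeta+R,\qquad|R|\le C.\tag{7}$$

In particular, increments and centred reference targets have tails at most $Cu^{-\alpha}$ for all $u>0$.

If $\mathbb P(|Z|>u)\le\bar c\,u^{-\alpha}$ for all $u>0$, and the $Z_i$ are i.i.d. copies of $Z$, then

$$\mathbb E\min\Big\{\frac{Z^2}{s^2},\frac{|Z|}s\Big\}\le C_\alpha\bar c\,s^{-\alpha},\qquad\mathbb E\Big|\sum_{i\le n}(Z_i-\mathbb EZ)\Big|\le C_\alpha(\bar cn)^{1/\alpha}.\tag{8}$$

The first bound follows by integrating the tail. For the second, split each $Z_i$ at magnitude $s=(\bar cn)^{1/\alpha}$. Bound the centred small parts in $L^2$ and the centred large parts in $L^1$.

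We use three published facts.

- If $m$ independent events have average probability at most $1-p<1/2$, then at least half occur with probability at most $e^{-mI(p)}$ (Hoeffding, 1963, Theorem 1).
- A Lévy process with infinite Lévy measure has no atoms at positive times (Sato, 1999, Theorem 27.4).
- A centred stable law of index $\alpha\in(1,2)$ and skewness $\rho$ has an everywhere positive density, and it gives mass $p_{\rm P}$ to $(-\infty,0)$ (Zolotarev, 1986, Chapter 2).

## B PROOF OF THE TIME-BELOW-ZERO INEQUALITY

We have $\mathbb Ee^{is\Lambda_t}=e^{-t\Psi(s)}$, where

$$\Psi(s)=\int(1-e^{isz}+isz)\,\nu(dz)=\Psi_1(s)+i\Psi_2(s),\qquad\Psi_1\ge0.$$

**Bounds on the exponent.** Let $D(u)=\nu(z>u)-\nu(z<-u)$. For $s>0$,

$$\Psi_2(s)=\int(sz-\sin sz)\,\nu(dz)=s\int_0^\infty(1-\cos su)D(u)\,du\ge\frac{c_1s^\alpha}{\alpha-1}.\tag{9}$$

The last step uses $\Gamma(\alpha)\le1$ and

$$\int_0^\infty(1-\cos v)v^{-\alpha}dv=\frac{\pi}{2\Gamma(\alpha)\sin(\pi(\alpha-1)/2)}\ge\frac1{\alpha-1}.$$

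The derivative of $1-e^{iv}+iv$ has modulus at most $\min(|v|,2)$. Hence

$$|\Psi(s)|\le c_2Bs^\alpha,\qquad B=\int_0^\infty\min(v,2)v^{-\alpha}dv=\frac{2^{2-\alpha}}{(2-\alpha)(\alpha-1)}.\tag{10}$$

**Averaging over time.** Define

$$\Phi(s)=-\int_0^1\mathbb E\sin(s\Lambda_t)\,dt=\int_0^1e^{-t\Psi_1(s)}\sin(t\Psi_2(s))\,dt.$$

The factor $e^{-t\Psi_1}$ is positive and nonincreasing in $t$. Also $\int_0^t\sin(v\Psi_2)\,dv\ge0$ for every $t$, because $\Psi_2>0$. Integration by parts gives $\Phi(s)\ge0$ for all $s>0$. When $|\Psi(s)|\le1$, we further have

$$\Phi(s)\ge\Psi_2(s)\sin(1)\int_0^1te^{-t}dt\ge\Psi_2(s)/5.\tag{11}$$

**Inversion.** For $\sigma>0$, $\arctan(y/\sigma)=\int_0^\infty e^{-\sigma s}\sin(sy)\,ds/s$. Since $\mathbb E|\Lambda_t|\le\mathbb E|\Lambda_1|<\infty$ for $t\le 1$, Fubini's theorem gives

$$\int_0^1\mathbb E\arctan(-\Lambda_t/\sigma)\,dt=\int_0^\infty e^{-\sigma s}\Phi(s)\frac{ds}s.$$

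Let $\sigma\downarrow0$, using bounded convergence on the left and monotone convergence on the right. The measure $\nu$ is infinite, so $\Lambda_t$ has no atom at zero. Therefore

$$\int_0^1\mathbb P(\Lambda_t<0)\,dt-\frac12=\frac1\pi\int_0^\infty\Phi(s)\frac{ds}s.$$

Keep only the range $c_2Bs^\alpha\le1$. By (9)–(11), the right side is at least

$$\frac{c_1}{5\pi\alpha(\alpha-1)c_2B}=\frac{(2-\alpha)c_1}{5\pi\alpha2^{2-\alpha}c_2}\ge\frac{(2-\alpha)c_1}{40c_2},$$

since $\alpha2^{2-\alpha}\le2.5$ on $[1,2]$. This proves Lemma 1. ∎

## C PROOF OF MOM OPTIMISM

**Part (i).** Suppose the claim fails for some $\varepsilon$. Then it fails along a sequence of instances and tuples with $\eta_k\to0$ and $m_k,b_k\to\infty$. Let $Z_k$ be the centred reference target and $N_k$ the largest block size. Let $\nu_k$ be $N_k$ times the law of $Z_k/N_k^{1/\alpha}$. Then

$$\nu_k(|z|>u)\le Cu^{-\alpha}\qquad(u>0).\tag{12}$$

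Pass to a subsequence on which $\ell=H-h\geq1$ is constant. By Helly's theorem, we may also assume that both tail functions of $\nu_k$ converge, at continuity points, to those of a measure $\nu$ on $\mathbb R\setminus\{0\}$.

The bounded term in (7) vanishes under this scaling. So at continuity points,

$$\nu(\pm z>u)=\lim_kN_k\,\mathbb P\big(\pm\ell\zeta_k>uN_k^{1/\alpha}\big).$$

Under (P), these tails equal $\ell^\alpha c_\pm u^{-\alpha}$. Under (S), they satisfy the hypotheses of Lemma 1 with constants $\ell^\alpha c_1$ and $\ell^\alpha c_2$.

Since $Z_k$ is centred,

$$N_k\Big(1-\mathbb Ee^{isZ_k/N_k^{1/\alpha}}\Big)=\int(1-e^{isz}+isz)\,\nu_k(dz)\longrightarrow\Psi(s).$$

Indeed, by (12), the regions $|z|<v$ and $|z|>1/v$ contribute $O(v^{2-\alpha}+v^{\alpha-1})$ uniformly in $k$. By Lévy's continuity theorem, $S_{n_k}/N_k^{1/\alpha}$ converges in law to $\Lambda_t$ whenever $n_k/N_k\to t>0$. This limit has no atoms.

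For equal blocks, the average in (i) therefore tends to $\mathbb P(\Lambda_1<0)=p_{\rm P}$. For staircase blocks, it equals

$$\int_0^1\mathbb P\big(S_{\lceil tm_k\rceil b_k}\le-\eta_kN_k^{1/\alpha}\big)\,dt\longrightarrow\int_0^1\mathbb P(\Lambda_t<0)\,dt\ge p_{\rm S}.$$

Both cases give a contradiction.

**All sample sizes at once.** We prove a slightly more general statement, which is also used in Appendix F.

*Claim. Let $t\ge0$, $\eta,\varepsilon>0$ and $p'>1/2$. Suppose that for all $b\ge b_0$,*

$$\frac1m\sum_j\mathbb P\big(S_{w_jb}\le(t-\eta)(w_mb)^{1/\alpha}\big)\ge p'+\varepsilon.$$

*Then, except with probability $C_{\eta,\varepsilon}Le^{-mI(p')}$, at every round $b\in[b_0,T]$ a majority of the blocks have centred sum at most $t(w_mb)^{1/\alpha}$.*

To prove this, cover the integers in $[b_0,T]$ by at most $C_\chi L$ windows $[b,(1+\chi)b]$ with integer $b\ge b_0$. Fix one window and put $N=w_mb$. Each block gains at most $\chi N$ samples during it. By Doob's inequality and (8), its centred sum rises by more than $\eta N^{1/\alpha}$ at some point of the window with probability at most $C\chi^{1/\alpha}/\eta$. Choose $\chi$ so that this is at most $\varepsilon$.

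The events that block $j$ exceeds $tN^{1/\alpha}$ during the window are independent, and their average probability is at most $1-p'$. Hoeffding's bound and a union bound over windows prove the claim.

Part (ii) follows from part (i) and the claim, with $t=0$ and $\varepsilon=(p-p')/2$. ∎

## D PROOF OF THE VISIT BOUNDS

For one step, let $v$ be the magnitude of the current state and $y$ the change in magnitude. Conditionally on the past, $y$ has tail at most $Cu^{-\alpha}$, and $\mathbb Ey\le-\kappa$ when $v\ge x_0$.

**Steps outside the region.** Let $\psi(v)=\int_0^v\min(s/U,1)\,ds$. Then

$$\psi(v+y)-\psi(v)\le\psi'(v)y+\min(y^2/U,|y|).$$

For $v<x_0$ we have $\psi'(v)\le x_0/U\le x_0U^{1-\alpha}$. So by (8), the drift of $\psi$ is everywhere at most $-\kappa\mathbf 1\{v>U\}+CU^{1-\alpha}$. Summing over $T$ steps proves the first assertion, since $TU^{1-\alpha}=U$.

**Visits to one state.** Put $z=|x|$. If $z<2x_0$, take $n_x=T$. Otherwise, let $\gamma=\alpha-1$ and

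$$\varphi(v)=\Big(\frac{d_0}{d_0+(z-v)_+}\Big)^\gamma\in(0,1].$$

For $v\le z$, write $s=d_0+z-v$ and $t=y/s$. Then

$$\varphi(v+y)-\varphi(v)\le\gamma d_0^\gamma s^{-\alpha}y+8\min(t^2,|t|).\tag{13}$$

The linear term equals $\gamma\varphi(v)t$. For $|t|\le1/2$, (13) follows from

$$\varphi(v+y)\le\varphi(v)(1-t)^{-\gamma}\le\varphi(v)(1+\gamma t+8t^2).$$

For $|t|>1/2$, it follows from $1+|t|\le6\min(t^2,|t|)$.

By (8), the last term of (13) has mean at most $C's^{-\alpha}$, with $C'$ independent of $d_0$. Choose $d_0$ so that $\kappa\gamma d_0^\gamma\ge C'+1$. The drift of $\varphi$ is then:

- at most $-d_0^{-\alpha}$ at $v=z$;
- at most $0$ at every other $v\ge x_0$, where for $v>z$ we use $\varphi(v)=1$;
- at most $Cz^{-\alpha}$ for $v<x_0$.

Hence, from any stopping time, the expected number of remaining visits to $x$ is at most $d_0^\alpha(1+CTz^{-\alpha})$. Let $n_x$ be the ceiling of this number. Since $z\le U$, we have $n_x\le CT(1+z)^{-\alpha}$.

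Apply Markov's inequality afresh after every $2n_x$ visits. This gives $\mathbb P(N(x)>2in_x)\le2^{-i}$. Taking $i=\lceil5L\rceil$ proves Lemma 3. ∎

## E PROOF OF THE REGRET BOUND

Take $T$ large enough that $L\ge\max(G,1)$. By (6), each initial value then lies in $[Q^\star-2L,Q^\star]$. Let $Q_h^k$ be the table used at step $(k,h)$, and $V_h^k=\min_aQ_h^k$.

**An accuracy event.** After $b$ rounds, every block has at least $b$ samples. By (8), a reference block mean is off by more than $Lb^{-\theta}$ with probability at most $C/L$. The median is therefore off by this much with probability at most $2^m(C/L)^{m/2}$, which is at most $T^{-4}$ for large $T$.

Let $\mathcal G$ be the event that $|\hat\mu_b^\star-Q^\star|\le Lb^{-\theta}$ for every visited tuple with $h<H$ and every $b\le T$. At most $T$ tuples are visited, and the sequence of each is independent of the history up to its first visit. So $\mathbb P(\mathcal G^c)\le T^{-2}$.

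Because the action is greedy,

$$A_h^\star(x_h^k,a_h^k)\le e_h^k+(V_h^k-V_h^\star)_+(x_h^k),\qquad e_h^k:=(Q_h^\star-Q_h^k)_+(x_h^k,a_h^k).\tag{14}$$

The median is monotone and commutes with common shifts. Consequently, if sample $i$ is raised by at most $d_i\ge0$, the estimate after $b$ rounds rises by at most $b^{-1}\sum_{i\le bW}d_i$. The same holds for lowering.

**Underestimates.** Work on $\mathcal G$ and fix a tuple with $h<H$. Let $d_i$ be the positive part of $V_{h+1}^\star(X_i')$ minus the value used in its $i$-th target. Since the next action is greedy, $d_i\le e_{h+1}^k$ for the episode $k$ of that visit.

At visit $n$, the number of completed rounds is $b=\lfloor(n-1)/W\rfloor$. If $b<b_0$, then $n\le Wb_0$ and the underestimate is at most $2L$. Otherwise $b\ge n/(2W)$, and the underestimate is at most $Lb^{-\theta}+b^{-1}\sum_{i<n}d_i$. In both cases it is at most

$$2LWb_0\,n^{-\theta}+\frac{2W}n\sum_{i<n}d_i.$$

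Let $E_h=\sum_ke_h^k$, and let $N_h(x,a)$ count the visits to a tuple. Summing over visits and tuples gives

$$E_h\le4LWb_0\sum_{x,a}N_h(x,a)^{1/\alpha}+4WL\,E_{h+1},\qquad E_H=0.$$

Lemma 3, Jensen's inequality and (3) give

$$\mathbb E\sum_{x,a}N_h(x,a)^{1/\alpha}\le C\sum_{|x|\le U}\frac{T^{1/\alpha}}{1+|x|}+CU\le CLT^{1/\alpha}.$$

Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_hE_h\Big]\le Cb_0(WL)^HT^{1/\alpha}.\tag{15}$$

**Overestimates.** For each $(h,x)$ with $h<H$, fix an optimal action $a^\star$. Let $X_i'$ be the sequence of $(h,x,a^\star)$. Let $B_h(x)$ be the event that its reference median exceeds $Q_h^\star(x,a^\star)$ at some round in $[b_0,T]$. Define $O_H=0$ and

$$O_h(x)=L\,\mathbf 1_{B_h(x)}+W\sum_{i=1}^T\frac{O_{h+1}(X_i')}i.$$

On $\mathcal G$, backward induction gives $V_h^k(x)-V_h^\star(x)\le O_h(x)$ for all $k$ and $x$. Indeed, the left side is at most $(Q_h^k-Q_h^\star)(x,a^\star)$, which is nonpositive before the first update. After round $b$, the reference median contributes at most $L\mathbf 1_{B_h(x)}$. The stored overestimates add at most $b^{-1}\sum_{i\le bW}O_{h+1}(X_i')$, and $1/b\le W/i$ throughout this sum.

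The function $O_{h+1}$ depends only on sequences of later steps, so it is independent of the $X_i'$. Hence

$$\sup_x\mathbb EO_h(x)\le L\delta+2WL\sup_x\mathbb EO_{h+1}(x),$$

and so $\mathbb EO_h(x)\le CL(WL)^{H-2}\delta$.

Let $\mathcal G'$ be the event that $N(x)\le12Ln_x$ for all $|x|\le U$. By Lemma 3 and (3), it fails with probability at most $CT^{-2}$. Also $\sum_xn_x\le CT$, by (3) and $\alpha>1$. Thus

$$\mathbb E\Big[\mathbf 1_{\mathcal G'}\sum_{k,h}O_h(x_h^k)\mathbf 1\{|x_h^k|\le U\}\Big]\le12L\sum_h\sum_{|x|\le U}n_x\,\mathbb EO_h(x)\le C(WL)^HT\delta.\tag{16}$$

Charge $2G$ to each step with $|x|>U$, and to every step if $\mathcal G\cap\mathcal G'$ fails. These charges total at most $CU$ in expectation. Applying (14)–(16) to the remaining steps proves Lemma 4. ∎

## F PROOFS OF THE LOWER BOUNDS

Take $H=2$, $\mathcal A=\{1,2\}$, $\mathcal X=\mathbb Z$, $g(x)=x$ and $x_1^1=0$. With the convention $\operatorname{sgn}(0)=-1$, let

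$$X'=x-\operatorname{sgn}(x)+2\xi+2\upsilon(x,a).$$

The integer perturbation $\upsilon$ is specified in each case below. The integer noise $\xi$ is drawn afresh at each step, with

$$\mathbb P(\pm\xi\ge j)=\varepsilon_0\,\frac{1\pm\rho}2\,j^{-\alpha}\qquad(j=1,2,\dots).$$

We take $\varepsilon_0=\varepsilon_0(\alpha)$ small, and in particular $\mathbb E|2\xi|\le1/100$.

All increments are odd, so even states occur only at step 1. For the perturbations in F.1 and F.3, conditions (2)–(4) and (P) hold with fixed constants and $\omega(u)=C/u$. When $\rho=1$, (S) also holds, and we may restrict $\mathcal X$ to the nonnegative integers.

### F.1 Proof of Lemma 5(i)

Let $f=0$. Draw independent uniform labels $s(x)\in\{1,2\}$, and set

$$\upsilon(x,a)=-\operatorname{sgn}(x)\,\mathbf 1\{a=s(x),\ |x|\ge3\}.$$

At an even state with $|x|\ge3$, the two action values differ by 2. The label is independent of the history up to the first visit. So the regret, averaged over labels, is at least the expected number of distinct such states visited.

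Let $n=\lceil K^{1/\alpha}\rceil$, with $K$ large. With probability bounded below, one of the first $K$ steps has $|2\xi|\ge20n$. In that case $|x|\ge8n$ at some time up to $K+1$.

From the first such time, the next $2n+1$ steps have $\sum|2\xi|\le n/2$ with probability at least $0.9$. On this event, the state keeps its sign and has magnitude at least 3 throughout. These steps contain $n$ full episodes, over which the magnitude falls by at least $3n/2$.

Consider the running minimum of the magnitude at the boundaries of these episodes. One episode lowers it by at most 6 plus that episode's noise. It must therefore decrease at least $n/6$ times, each time at a different even state. The average regret is $\Omega(n)$, so some labelling has regret $\Omega(n)$. ∎

### F.2 A trapping estimate

Suppose that $\upsilon$ vanishes except possibly at $(x,a)=(0,1)$. Suppose also that $f(1)=0\le f(2)$, and that action 2 has gap $\Delta>0$ at $(h,x)=(1,0)$. Since $Q_2=c$, the targets there are exactly $f(a)+X'$.

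Put $\mu_0=1+2\mathbb E\xi>0$ and assume $n_0:=mb_0\le K/4$. For $\tau\ge\mu_0$, define two independent events.

- $\mathcal E_1$: the first $n_0$ draws of the tuple $(1,0,1)$ have MoM above $\tau$, and they satisfy $\sum_{i\le n_0}|X_i'-1|\le K/4$.
- $\mathcal E_2$: the MoM of the tuple $(1,0,2)$ is at most $\tau$ at every round in $[b_0,T]$.

We claim that if $\mathbb P(\mathcal E_2)\ge1/2$, then

$$\mathrm{Regret}(K)\ge\Delta K\,\mathbb P(\mathcal E_1)/5.\tag{17}$$

On $\mathcal E_1\cap\mathcal E_2$, the value of action 2 never exceeds $\tau$, since it starts at $-L$. So action 1 is played at most $n_0$ times at state 0.

Condition on the first $n_0$ draws of $(1,0,1)$. The sum of $|2\xi|$ over all other steps has mean at most $K/50$. It therefore exceeds $K/4$ with probability at most $0.08$. Outside this event and on $\mathcal E_1\cap\mathcal E_2$, sum the inequality

$$|X'|\le|x|-1+2\cdot\mathbf 1\{x=0\}+|2\xi+2\upsilon|$$

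over the $2K$ steps. This gives $N(0)\ge3K/4$, so action 2 is played at least $K/2$ times at state 0. The probability of all this is at least $0.42\,\mathbb P(\mathcal E_1)$, which proves (17).

### F.3 Proof of Lemma 5(ii)

Take $\upsilon=0$. Let $F$ be the distribution function of the stable limit of $S_b/b^{1/\alpha}$. It is continuous and strictly increasing, and $F(0)=p_{\rm P}$. Choose $t_0\ge0$ with $F(t_0)=\max(p_{\rm P},1/2)$. Fix $\eta\in(0,1)$ and set

$$f(2)=\Delta=\eta b_0^{-\theta},\qquad\tau=\mu_0+(t_0+3\eta)b_0^{-\theta}.$$

Since $F(t_0+\eta)>1/2$, the claim in Appendix C applies with $t=t_0+2\eta$. With probability tending to one, the centred median of action 2 is at most $tb^{-\theta}\le tb_0^{-\theta}$ for all $b\in[b_0,T]$. Hence $\mathbb P(\mathcal E_2)\to1$.

Let $q=F(t_0+3\eta)$. A warm-up block of action 1 has mean above $\tau$ with probability $1-q+o(1)$. By the law of large numbers, it satisfies $\sum|2\xi|\le b_0$ with probability $1-o(1)$. Require the latter of all blocks, and the former of exactly $(m+1)/2$ blocks. This gives

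$$\mathbb P(\mathcal E_1)\ge\binom m{(m+1)/2}(1-q-o(1))^{(m+1)/2}(q-o(1))^{(m-1)/2}=e^{-mI(q)-o(m)}.$$

By (17), the regret is at least $T^{1-\lambda I(q)-o(1)}$. As $\eta\downarrow0$, $I(q)\to I(p_{\rm P})$. ∎

### F.4 Proof of Theorem 2(a)

Take $\rho=1$, $J=\lceil b_0^{1/\alpha}\rceil$ and $d=2J/b_0\in[2b_0^{-\theta},4b_0^{-\theta}]$. Let $\upsilon(0,1)$ equal $J$ with probability $0.8/b_0$ and 0 otherwise, independently of $\xi$. Call the first outcome a burst.

We have $\mathbb P(2\upsilon>u)\le4^\alpha u^{-\alpha}$. So (2)–(4) and (S) hold with constants independent of $b_0$. Set

$$f(2)=0.9d,\qquad\tau=\mu_0+0.95d.$$

The two action values are $\mu_0+0.8d$ and $\mu_0+0.9d$, so $\Delta=0.1d$.

Running averages form a reverse martingale. By its maximal inequality and (8),

$$\mathbb P\Big(\sup_{b\ge b_0}\Big|\frac1b\sum_{i\le b}(2\xi_i-2\mathbb E\xi)\Big|\ge0.05d\Big)\le C_\alpha\varepsilon_0^{1/\alpha}\le0.01$$

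for small $\varepsilon_0$. Each block of action 2 therefore stays below $\tau$ at all rounds $b\ge b_0$ with probability at least $0.99$. The blocks are independent and $m$ is odd, so $\mathbb P(\mathcal E_2)\ge1/2$.

A warm-up block of action 1 contains a burst with probability at least $1-e^{-0.8}>0.55$, and one burst adds $d$ to its mean. The block thus exceeds $\tau$ with probability at least $0.54$, and the median does so with probability at least $1/2$.

Finally, $\mathbb E\sum_{i\le n_0}|X_i'-1|\le4n_0\le K/16$. By Markov's inequality, $\mathbb P(\mathcal E_1)\ge1/2-1/4=1/4$. Now (17) gives

$$\mathrm{Regret}(K)\ge dK/200\ge Kb_0^{-\theta}/100.\qquad∎$$
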